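# How Much Can Swapping Slow Down Replica Exchange Langevin Diffusion?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Swapping a cold and a hot Langevin diffusion enlarges their Dirichlet form, so it cannot worsen their spectral gap or their large deviation rate. We ask whether it can still delay convergence in finite time, and by how much. We construct smooth dissipative objectives in dimension $d$ that each diffusion alone optimizes in constant time, while swapping traps both for a time exponential in $d$. From a fixed initial law, a $\chi^2$-decay of $e^{-\lambda t}$ can deteriorate to $1/(e\lambda t)$ at any time $t\ge1/\lambda$, and no further. On a torus of fixed dimension at least two, let $H$ be the oscillation of the objective in units of the low temperature. The largest factor by which swapping can increase the mixing time has order $H$ in total variation and order $\log H$ in $\chi^2$-divergence. The examples exist for every pair of temperatures, and each works for all swapping intensities $a\ge1$ at once.

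## 1 Introduction

Replica exchange Langevin diffusion runs two particles at different temperatures and lets them trade positions. Chen et al. (2020) proposed it for nonconvex optimization. They showed that the swaps add a nonnegative term to the Dirichlet form and leave the invariant distribution unchanged. At any given law, the $\chi^2$-divergence therefore decreases at least as fast with swaps as without. The Poincaré constant and the large deviation rate function can only improve as well.

These results suggest that swapping is harmless at worst, and Figure 1(c) of that paper draws the whole $\chi^2$-curve with swaps below the curve without them. However, the two processes have different laws at positive times, so comparing derivatives at a common law does not order the curves. The asymptotic rates also do not describe a typical run of finite length. We therefore ask: *if the objective, the temperatures and the initialization are fixed, how much can be lost by turning the swaps on?*

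We study three criteria. For optimization, a constant running time can become exponential in the dimension. For the $\chi^2$-divergence from a given law, we find the exact worst-case decay profile. For mixing times, we find the worst-case slowdown up to constants. The examples share one cause. Two replicas at the same energy level split their time between the two temperatures, and the average of two fast dynamics can be slow.

**Related Work:** Dupuis et al. (2012) proved that the large deviation rate increases with the swapping intensity, and they introduced the infinite swapping limit. Díaz-Pérez and Mulet (2026) identify the averaged generator in this limit for general Markov processes. Convergence guarantees for replica exchange and its variants appear in Menz et al. (2018), Deng et al. (2020), Dong and Tong (2020a,b), Son (2026) and Rudzis (2026). The negative results for tempering of Bhatnagar and Randall (2004) and Woodard et al. (2009) rest on a small spectral gap. Such an argument cannot show that swaps do harm, because removing the swaps cannot increase the gap.

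The closest earlier work concerns other Markov processes. Holroyd (2011) showed that extra updates can delay the mixing of spin systems. On graphs with $N$ vertices, bounded changes of the conductances can change the total variation mixing time by a factor of order $\log N$ (Ding and Peres, 2013; Hermon and Peres, 2018). For the uniform mixing time the factor has order $\log\log N$ (Kozma, 2007; Hermon, 2018). Montañà-López et al. (2026) show that a sum of rapidly mixing quantum generators need not mix rapidly.

We borrow trees with delays from Ding and Peres, and dyadic scales with shortcuts from Kozma and Hermon. Those authors are free to design the perturbation. In our problem it is the prescribed Metropolis swap, and a single function $U$ determines both diffusions and the swap rate. Our upper bounds adapt standard spectral and Nash-type arguments (Coulhon, 1996; Diaconis and Saloff-Coste, 1996). The main work is to show that replica exchange attains them.

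**Main Contribution:** To our knowledge, these are the first quantitative separations in favor of unswapped replicas. (i) We prove an exponential separation for optimization, with a smoothness constant independent of the dimension. (ii) We give matching upper and lower bounds on the loss in $\chi^2$-divergence and in mixing time. The lower bounds come from a theorem that realizes two planar Markov chains with a common reversible measure as the cold and hot dynamics of one objective.

## 2 Basic Idea

Let $U$ be a smooth function on $\mathbb R^d$ or on the torus $\mathbb T^d=(\mathbb R/\mathbb Z)^d$, and fix temperatures $0<\tau_1<\tau_2$. The Langevin diffusion
$$dX_t=-\nabla U(X_t)\,dt+\sqrt{2\tau_i}\,dW_t$$
has semigroup $P^{(i)}_t$ and invariant distribution $\pi_i\propto e^{-U/\tau_i}$. The replica exchange Langevin diffusion $Z_t=(Z^{(1)}_t,Z^{(2)}_t)$ runs one such diffusion at each temperature. In addition, it jumps from $(x_1,x_2)$ to $(x_2,x_1)$ at rate $a\,s(x_1,x_2)$, where
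$$s(x_1,x_2)=\exp\big\{-(1/\tau_1-1/\tau_2)\,(U(x_2)-U(x_1))_+\big\}.$$
Its semigroup $P^a_t$ is reversible for $\pi=\pi_1\otimes\pi_2$, with Dirichlet form (Chen et al., 2020)
$$\mathscr E^a(f)=\int\Big(\tau_1\|\nabla_{x_1}f\|^2+\tau_2\|\nabla_{x_2}f\|^2+\frac a2\,s(x_1,x_2)\big(f(x_2,x_1)-f(x_1,x_2)\big)^2\Big)\,d\pi .\tag{2.1}$$
The case $a=0$ is a pair of independent Langevin diffusions.

Two pictures guide the constructions. First, suppose that both particles start on a concave hilltop. The hot one spreads faster and reaches lower values, so it is handed the low temperature. The other particle then catches up. This feedback locks both particles onto the trajectory of the mean temperature, and a trap on that trajectory can be missed by both unswapped diffusions.

Second, consider rooms of equal energy joined by thin passages. A low and very narrow passage conducts mainly at the low temperature. A higher and wider one conducts mainly at the high temperature. Swaps between rooms are always accepted, so a particle that swaps can use both kinds of passage. The extra freedom can divert it from the shortcuts that it would take at a fixed temperature.

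## 3 Theoretical Analysis

This section states the results, and §D of the appendix proves them. On $\mathbb R^d$ we use the standard conditions below.

**Assumption 3.1.** The function $U$ is $L$-smooth and $(\alpha,\beta)$-dissipative. That is, $\nabla U$ is $L$-Lipschitz, and $\langle x,\nabla U(x)\rangle\ge\alpha\|x\|^2-\beta$ for all $x$.

### 3.1 Optimization

**Theorem 3.2.** Fix $\tau_1<\tau_2$, $\varepsilon\in(0,1)$ and $M>0$. There are positive constants $L,\alpha,\beta,T,c$ such that, for all large $d$, some $L$-smooth and $(\alpha,\beta d)$-dissipative $U\in C^\infty(\mathbb R^d)$ has the following properties.

(i) For $i=1,2$, the Langevin diffusion at temperature $\tau_i$ started at the origin satisfies
$$\mathbb P\big(U(X_T)\le\min U+\tau_id\big)\ge1-\varepsilon .$$

(ii) For every $a\ge1$, the replica exchange Langevin diffusion started at $(0,0)$ satisfies
$$\mathbb P\Big(\min_{i=1,2}U(Z^{(i)}_t)\ge\min U+Md\ \text{ for all }t\le e^{cd}\Big)\ge1-\varepsilon .$$

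The accuracy in (i) is the natural one, since the mean excess energy in a quadratic well is $\tau_id/2$. The constant $M$ is arbitrary. Part (ii) bounds the best value seen by either replica, so recording the best point so far does not help.

### 3.2 Convergence in $\chi^2$-Divergence

Fix an initial law $\mu_0$ with $\chi^2(\mu_0\|\pi)<\infty$, and write $\chi^2_a(t)=\chi^2(\mu_0P^a_t\|\pi)$. Define
$$\Phi(u)=\begin{cases}e^{-u},&0\le u\le1,\\ 1/(eu),&u\ge1.\end{cases}$$

**Theorem 3.3.** (i) Let $U$ be smooth on $\mathbb T^d$, or satisfy Assumption 3.1. For every $z>0$, the integral $\int_0^\infty e^{-zt}\chi^2_a(t)\,dt$ is nonincreasing in $a$. If $\lambda>0$ and
$$\chi^2_0(t)\le e^{-\lambda t}\,\chi^2(\mu_0\|\pi)\quad\text{for all }t\ge0,\tag{3.1}$$
then $\chi^2_a(t)\le\Phi(\lambda t)\,\chi^2(\mu_0\|\pi)$ for all $a,t\ge0$.

(ii) Fix $d\ge2$, $\tau_1<\tau_2$ and $u,\varepsilon>0$. There are a smooth $U$ on $\mathbb T^d$, a law $\mu_0\ne\pi$ and $\lambda>0$ satisfying (3.1) such that
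$$\chi^2_a(u/\lambda)\ge(1-\varepsilon)\,\Phi(u)\,\chi^2(\mu_0\|\pi)\quad\text{for all }a\ge1 .$$

Thus swapping never hurts on time average, and it preserves the bound (3.1) until time $1/\lambda$. At every later time that bound can fail. The example depends on $u$, since for a fixed objective the decay is eventually exponential.

### 3.3 Mixing Times

Theorems 3.2 and 3.3 concern particular initializations. We now take the worst initialization for each process separately. On $\mathbb T^d$, define
$$t_{\rm TV}(a)=\inf\Big\{t:\sup_z\|P^a_t(z,\cdot)-\pi\|_{\rm TV}\le\tfrac14\Big\},\qquad t_\chi(a)=\inf\Big\{t:\sup_z\chi^2\big(P^a_t(z,\cdot)\,\|\,\pi\big)\le\tfrac14\Big\}.$$
The Cauchy–Schwarz inequality gives $t_{\rm TV}(a)\le t_\chi(a)$. Let $H=H(U)=(\max U-\min U)/\tau_1$.

**Theorem 3.4.** (i) There is a constant $C_d$, depending only on $d$, such that for every smooth $U$ on $\mathbb T^d$ and every $a\ge0$,
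$$t_{\rm TV}(a)\le C_d\,(1+H)\,t_{\rm TV}(0),\qquad t_\chi(a)\le C_d\log(2+H)\,t_\chi(0).$$

(ii) Fix $d\ge2$ and $\tau_1<\tau_2$. There is $c>0$ such that, for all large $h$, some smooth $U$ with $H(U)\le h$ satisfies
$$t_{\rm TV}(a)\ge c\,h\;t_{\rm TV}(0)\quad\text{for all }a\ge1,$$
and another smooth $U$ with $H(U)\le h$ satisfies
$$t_\chi(a)\ge t_{\rm TV}(a)\ge c\,(\log h)\;t_\chi(0)\quad\text{for all }a\ge1 .$$

In particular, swapping can increase either mixing time by an arbitrarily large factor, although it never increases the Poincaré constant.

## Appendix A: Background

The swap term in (2.1) is a bounded form on $L^2(\pi)$, so all the forms $\mathscr E^a$ have the same domain. By reversibility, a density $g$ with respect to $\pi$ evolves as $g_t=P^a_tg$, and
$$\frac d{dt}\|g_t\|^2=-2\mathscr E^a(g_t),\qquad\chi^2(g_t\pi\,\|\,\pi)=\|g_t\|^2-1 .$$
Unmarked norms of functions are $L^2$ norms for the relevant reversible measure. On the torus, the Langevin generators have discrete spectrum and smooth eigenfunctions. We also need a crude smoothing estimate.

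**Lemma A.1.** On $\mathbb T^d$, start either Langevin diffusion, or the replica exchange Langevin diffusion with any $a\ge0$, from any point. Its density $g_t$ with respect to the invariant distribution satisfies
$$\log\|g_t\|^2\le C_d\big(1+H+\log_+(1/(\tau_1t))\big).$$

## Appendix B: Network Approximation

A *network* consists of a finite connected simple planar graph $(V,E)$, a positive probability vector $m$ on $V$, and conductances $c^1_e,c^2_e\ge0$ on the edges. It defines the $m$-reversible generators
$$Q_if(v)=\frac1{m_v}\sum_{e=vv'}c^i_e\big(f(v')-f(v)\big),\qquad\bar Q=\frac{Q_1+Q_2}2 .$$
The network has *size at most* $\Lambda$ if $|V|$, all $1/m_v$ and all $c^i_e$ are at most $\Lambda$.

We represent the vertices by disjoint rectangles $R_v\subset\mathbb T^2$, called rooms. The room $R_v$ has area $\sigma m_v$, and $U=0$ on it. Given a time scale $\theta$, set
$$\nu_i=\sigma^{-1}e^{-U/\tau_i}dx,\qquad\nu=\nu_1\otimes\nu_2,\qquad\mathcal D_i(g)=\theta\tau_i\int\|\nabla g\|^2\,d\nu_i .$$
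Then $\nu_i(R_v)=m_v$. Let $\Pi g$ be the vector of means of $g$ over the rooms, or over products of two rooms if $g$ has two arguments. In this setting, norms refer to $\nu_i$, $\nu$, $m$ or $m\otimes m$.

**Theorem B.1.** Fix $\tau_1<\tau_2$. There is $C$ such that the following holds for all large $\Lambda$, with $\delta=\Lambda^{-5}$. For every network of size at most $\Lambda$, there are rooms, a time scale $\theta\ge\Lambda$ and a smooth $U$ as above, with $H(U)\le C\log\Lambda$, such that for $i=1,2$, $0\le t\le\Lambda$ and $a\ge1$,
$$\|g\|^2\le(1+\delta)\|\Pi g\|^2+\delta\,\mathcal D_i(g),\tag{B.1}$$
$$\big\|\Pi P^{(i)}_{\theta t}g-e^{tQ_i}\Pi g\big\|\le\delta\|g\|,\tag{B.2}$$
$$\big|\langle f,\Pi P^a_{\theta t}g\rangle-\langle(e^{t\bar Q}\otimes e^{t\bar Q})f,\Pi g\rangle\big|\le\delta\|f\|\|g\|.\tag{B.3}$$
Here $g$ ranges over $H^1(\mathbb T^2)$, $L^2(\nu_i)$ and $L^2(\nu)$, respectively, and $f$ is any symmetric function on $V\times V$.

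So the unswapped replicas follow $Q_1$ and $Q_2$, while the unordered swapped pair follows two independent copies of $\bar Q$. Realizing a graph by rooms and passages is a classical device of spectral geometry; see Colin de Verdière (1987). Here one objective must realize two chains at once, and the bound $H\le C\log\Lambda$ is needed for the sharp orders in Theorem 3.4.

**Corollary B.2.** The following hold as $\Lambda\to\infty$, uniformly over networks, $1\le t\le\Lambda$ and $a\ge1$.

(i) Measure distance to equilibrium by total variation or by $\sqrt{\chi^2}$. The worst-case distance of $P^{(i)}_{\theta(1+t)}$ is at most $1+o(1)$ times that of $e^{tQ_i}$, plus $o(1)$.

(ii) For any vertices $v$ and $o$,
$$\sup_z\|P^a_{\theta t}(z,\cdot)-\pi\|_{\rm TV}\ge m_o^2-\big(e^{t\bar Q}(v,o)\big)^2-o(1).$$

## Appendix C: Discussion and Conclusion

The comparison of Dirichlet forms controls asymptotic rates and time averages. Theorems 3.3 and 3.4 show exactly how much of that control survives at finite times.

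**Choice of swapping intensity:** Every lower bound is uniform in $a\ge1$. Faster swapping therefore does not remove the slowdown. The proof of (B.3) uses the observation of Chen et al. (2020) that the swap term vanishes on symmetric functions.

**Regularity of the examples:** The planar examples have passages of width exponentially small in $H$, so their smoothness constants are very large. The example in Theorem 3.2 has a dimension-free smoothness constant. All of them are worst-case constructions, and we make no claim about typical learning problems.

**Open cases:** We do not know whether the slowdown in Theorem 3.4 can be unbounded when $d=1$. We have not optimized the dependence of $C_d$ on $d$.

## Appendix D: Detailed Proofs

### D.1 Proof of Theorem 3.2

It suffices to prove the theorem with $a\ge a_0$ in place of $a\ge1$, for a constant $a_0\ge1$ independent of $d$. Indeed, if $Z_t$ has objective $U$ and intensity $a_0a$, then $\sqrt{a_0}\,Z_{t/a_0}$ has objective $U(\cdot/\sqrt{a_0})$ and intensity $a$. Constants $C$ below do not depend on $d$ or $a$.

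**Step 1: The objective.** Let $n=d-1$ and write $x=(x_0,z)\in\mathbb R\times\mathbb R^n$. We take
$$U(x)=nF(p,r),\qquad p=\frac{x_0}{\sqrt n},\qquad r=\frac{\|z\|^2}{2n}.$$
By Itô's formula, at temperature $\tau$ the pair $(p,r)$ has drift
$$b_\tau=(-\partial_pF,\ \tau-2r\,\partial_rF).$$
Its martingale parts have quadratic variation rates $2\tau/n$ and $4\tau r/n$.

Set $u(t)=(e^{2t}-1)/2$, so that $\tau u(t)$ solves $\dot r=\tau+2r$. Define
$$r_i=\tau_iu(1),\quad\bar r=\frac{r_1+r_2}2,\quad\eta=\frac{r_2-r_1}{10},\quad v=\tau_2+2r_2,\quad h=\frac\eta{4v}<\frac12 .$$
Choose smooth functions $\psi,\varphi$ with values in $[0,1]$ as follows.

- $\psi$ is positive exactly on $(1,1+2h)$, is nondecreasing up to $1+h$, and has $\psi'(1+3h/2)<0$.
- $\varphi$ is positive exactly on $(\bar r-4\eta,\bar r+4\eta)$, equals $1$ on $[\bar r-2\eta,\bar r+2\eta]$, and has $\varphi'(\bar r+3\eta)<0$.

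For $K>0$ to be chosen, let $p_*=2+K+2M$. Choose a smooth convex $A$ with $A(p)=-p$ on $[-1,p_*]$ and $A''=1$ for large $|p|$. Choose a smooth convex $B$ with $B(r)=-r$ on $[0,r_2]$ and $B'=1$ for large $r$. Put
$$F(p,r)=A(p)+B(r)-K\psi(p)\varphi(r).$$
On $[-1,2]\times[0,r_2]$ we have
$$b_\tau=\big(1+K\psi'\varphi,\ \tau+2r+2Kr\psi\varphi'\big).\tag{D.1}$$
The trap is the rectangle
$$\Gamma=[1+h/2,\,1+3h/2]\times[\bar r-2\eta,\,\bar r+3\eta].$$
By (D.1), both $b_{\tau_1}$ and $b_{\tau_2}$ point strictly inward on its left and bottom sides. Fix $K$ so large that they also point strictly inward on its right and top sides.

The Hessian of $U$ has blocks $F_{pp}$, $F_{pr}z/\sqrt n$ and $F_rI+F_{rr}zz^\top/n$. They are bounded uniformly in $n$, because $F_{pr}$ and $F_{rr}$ vanish for large $r$. Moreover,
$$\langle x,\nabla U\rangle=n(pF_p+2rF_r)\ge n(p^2/2+r-C)=\|x\|^2/2-Cn .$$
This proves smoothness and dissipativity.

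For $p\le2$, convexity of $A$ gives $F\ge-2+\min B-K$. On the other hand, $\min_rF(p_*,r)=-p_*+\min B$. Hence
$$F\ge\min F+2M\ \text{ on }\{p\le2\},\qquad\min F=\min A+\min B.\tag{D.2}$$

**Step 2: A single temperature succeeds.** Consider the solution of
$$\dot p=-A'(p),\qquad\dot r=\tau_i-2rB'(r)$$
started at $(0,0)$. Both coordinates are nondecreasing, $p(t)=t$ for $t\le p_*$, and $r(1)=r_i$. During $[1,1+2h]$ we have $r\ge r_2>\bar r+4\eta$ if $i=2$, and $r\le r_1+2hv<\bar r-4\eta$ if $i=1$. The solution therefore avoids the support of $\psi\varphi$, so it is an integral curve of $b_{\tau_i}$.

As $t\to\infty$, we have $A(p)\to\min A$ and $r\to r_*$, where $2r_*B'(r_*)=\tau_i$. Convexity gives $B(r_*)-\min B\le r_*B'(r_*)=\tau_i/2$. So there is a time $T$ at which both curves satisfy $F\le\min F+3\tau_i/4$. By Doob's and Grönwall's inequalities, the random pair $(p,r)$ converges to its curve in probability, uniformly on $[0,T]$, as $n\to\infty$. This proves (i).

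**Step 3: Swapping locks the replicas together.** Relabel the particles at every swap, so that they move continuously and exchange temperatures. Write $(p^\pm,r^\pm)$ for their coordinates. Let $S=1$ when particle $+$ is hot, and $S=-1$ otherwise. Set
$$D=F(p^+,r^+)-F(p^-,r^-),\qquad q=p^+-p^- .$$
Then $S$ changes sign at rate $a\exp\{-n(1/\tau_1-1/\tau_2)(SD)_+\}$.

Let $t_0=1-h$. Let $\zeta$ be the minimum of $t_0$ and the first time either particle leaves $\{|p|<1,\ r<r_2\}$. On this set $F=-p-r$. The two temperatures are at most $\tau_2$ and always sum to $\tau_1+\tau_2$. Since $\tau_2u(t_0)<r_2$, Doob's and Grönwall's inequalities give $\mathbb P(\zeta=t_0)\to1$ and
$$p^\pm_\zeta\to t_0,\qquad r^+_\zeta+r^-_\zeta\to(\tau_1+\tau_2)u(t_0)\tag{D.3}$$
in probability, uniformly in $a$. We also have $\mathbb Eq^2_{t\wedge\zeta}\le C/n$.

Before $\zeta$, the process $D=-q-(r^+-r^-)$ is bounded. It has drift $2D+2q-(\tau_2-\tau_1)S$ and quadratic variation rate at most $C/n$. Let $G=\min(SD,0)^2$, which has a Lipschitz derivative in $D$. If $SD<0$, a swap occurs at rate $a$ and resets $G$ to zero. If $SD>0$, a swap raises $G$ to $D^2$, and the rate times this increment is at most $Ca/n^2$. The drift of $G$, including jumps, is therefore at most
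$$-aG+C\sqrt G+\frac Cn+\frac{Ca}{n^2}\le-\frac a2G+C\Big(\frac1a+\frac1n+\frac a{n^2}\Big).$$
Since $G_0=0$ and $G\ge0$, we obtain $\mathbb E\int_0^\zeta G\,dt\le C(a^{-2}+n^{-1})$ for $a\ge1$.

The drift of $D^2$ is at most $6D^2+2q^2+2(\tau_2-\tau_1)\sqrt G+C/n$. Grönwall's inequality now yields
$$\mathbb ED_\zeta^2\le C(a^{-1}+n^{-1/2}).\tag{D.4}$$
Note that $|(\tau_1+\tau_2)u(t_0)/2-\bar r|\le hv=\eta/4$. By (D.3) and (D.4), there are $a_0$ and $n_0$ such that, for $a\ge a_0$ and $n\ge n_0$, with probability at least $1-\varepsilon/2$,
$$\zeta=t_0,\qquad|p^\pm_{t_0}-t_0|\le h/2,\qquad|r^\pm_{t_0}-\bar r|\le\eta/2.\tag{D.5}$$

**Step 4: Both replicas are trapped.** This step applies to each particle, whatever its adapted sequence of temperatures. On $[-1,1+h]\times[\bar r-2\eta,\bar r+2\eta]$, formula (D.1) shows that $p$ has drift at least $1$ and $r$ has drift in $[0,v]$. Start from (D.5). By Doob's inequality, with probability $1-o(1)$ the particle leaves this rectangle within time $3h$, through the side $p=1+h$, and with $|r-\bar r|\le3\eta/2$. It is then in $\Gamma$, at distance at least $\min(h,\eta)/2$ from the boundary.

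Choose $0<\rho\le\min(h,\eta)/2$ so that, within distance $\rho$ of each side of $\Gamma$, the inward normal drift is bounded below by a positive constant at both temperatures. Let $\ell$ be the distance to one side, and let $b^\perp$ be its drift. Inside $\Gamma$, the drift of $e^{-\omega n\ell}$ is at most
$$\omega n\,e^{-\omega n\ell}(-b^\perp+C\omega).$$
For a small constant $\omega>0$, this is nonpositive when $\ell\le\rho$ and at most $Cne^{-\omega n\rho}$ otherwise. Sum over the four sides and stop on the boundary. The probability of leaving $\Gamma$ within time $t$ is then at most $(4+Cnt)e^{-\omega n\rho}$.

Take $c=\omega\rho/2$. For large $n$, with probability at least $1-\varepsilon$, both particles satisfy $p\le2$ throughout $[0,e^{cd}]$. Since $2n\ge d$, part (ii) follows from (D.2). ∎

### D.2 Proof of Theorem 3.3

**Part (i).** Let $f=d\mu_0/d\pi-1$, and let $\mathscr L^a$ be the generator of $P^a_t$. Then $\chi^2_a(t)=\langle f,e^{2t\mathscr L^a}f\rangle$, and
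$$\int_0^\infty e^{-zt}\chi^2_a(t)\,dt=\langle f,(z-2\mathscr L^a)^{-1}f\rangle=\sup_g\big\{2\langle f,g\rangle-z\|g\|^2-2\mathscr E^a(g)\big\}.$$
This is nonincreasing in $a$ by (2.1). Under (3.1), it is at most $\|f\|^2/(z+\lambda)$.

The inequality $e^{-y}\le1/(ey)$ gives $e^{-t\xi}\le e^{zt-1}/(t(z+\xi))$ for $\xi\ge0$ and $t>0$. By the spectral theorem,
$$\chi^2_a(t)\le\frac{e^{zt-1}}{t(z+\lambda)}\|f\|^2 .$$
Letting $z$ decrease to $(1/t-\lambda)_+$ proves the claim.

**Part (ii).** We may assume $d=2$, by letting $U$ and the initial density ignore the other coordinates.

Take the network on $\{0,1,2\}$ with $m_1=m_2=q$ and $m_0=1-2q$. The edge $\{0,i\}$ has conductance $q(1-2q)/(1-q)$ for $Q_i$ and zero for the other generator. Each $-Q_i$ is then an orthogonal projection of rank one. The vector $(0,1,-1)$ is an eigenvector of $-\bar Q$ with eigenvalue $(1-2q)/(2-2q)$, and $-\bar Q$ has trace $1$. Hence any $\gamma\in(0,1)\setminus\{1/2\}$ is an eigenvalue of $-\bar Q$ for some $q\in(0,1/2)$.

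Fix such a $\gamma$ and a unit eigenvector $w$. Put $\phi_i=-Q_iw$. Then
$$-Q_i\phi_i=\phi_i,\qquad\phi_1+\phi_2=2\gamma w,\qquad\|\phi_1\|^2+\|\phi_2\|^2=2\gamma .$$

Apply Theorem B.1 to this fixed network and let $\Lambda\to\infty$. Let $\hat\phi_i$ equal $\phi_i(v)$ on $R_v$ and zero outside the rooms. By (B.2), $\langle\hat\phi_i,P^{(i)}_{\theta t}\hat\phi_i\rangle\to e^{-t}\|\phi_i\|^2$. Using $t=1$ and $t=2$, we get $\|(P^{(i)}_\theta-e^{-1})\hat\phi_i\|\to0$.

Fix $\epsilon'\in(0,1)$. Let $\psi_i$ be the projection of $\hat\phi_i$ onto the eigenfunctions of $P^{(i)}_t$ whose decay rates lie in $[(1-\epsilon')/\theta,\,2/\theta]$. Then $\psi_i$ is smooth, has mean zero, and satisfies $\|\psi_i-\hat\phi_i\|\to0$. Set $g=\psi_1(x_1)+\psi_2(x_2)$. For small $\iota>0$, the measure $\mu_0=(1+\iota g)\pi$ is a probability measure, and it satisfies (3.1) with $\lambda=2(1-\epsilon')/\theta$.

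Now use (B.3) with $f(v,v')=w(v)+w(v')$. We have
$$\|f\|^2=2,\qquad(e^{t\bar Q}\otimes e^{t\bar Q})f=e^{-\gamma t}f,\qquad\langle f,\Pi g\rangle\to2\gamma,\qquad\|g\|^2\to2\gamma .$$
Since $\Pi$ is a contraction, for fixed $t$ and uniformly in $a\ge1$,
$$\frac{\chi^2_a(\theta t)}{\chi^2(\mu_0\|\pi)}=\frac{\|P^a_{\theta t}g\|^2}{\|g\|^2}\ge\frac{\langle f,\Pi P^a_{\theta t}g\rangle^2}{\|f\|^2\|g\|^2}=\gamma e^{-2\gamma t}+o(1).$$
At $\theta t=u/\lambda$, the limit is $\gamma e^{-\gamma u/(1-\epsilon')}$. Since $\sup_{0<\gamma<1}\gamma e^{-\gamma u}=\Phi(u)$, suitable choices of $\gamma$, $\epsilon'$ and $\Lambda$ finish the proof. ∎

### D.3 Proof of Theorem 3.4

**Upper bounds.** Let $\kappa$ be the Poincaré constant for $a=0$. Testing with a sinusoid in one coordinate gives $\kappa\ge e^{-H}/(80\tau_1)$. Evaluating a slowest nonconstant eigenfunction where its modulus is largest gives $e^{-t/\kappa}\le2\sup_z\|P^0_t(z,\cdot)-\pi\|_{\rm TV}$. Hence $\kappa\log2\le t_{\rm TV}(0)$.

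Let $g_t$ be the density of $P^a_t(z,\cdot)$. By Lemma A.1,
$$\log\|g_\kappa\|^2\le C_d(1+H).\tag{D.6}$$
Since $\mathscr E^a\ge\mathscr E^0$, the $\chi^2$-divergence then decays at rate at least $2/\kappa$. This proves the bound on $t_{\rm TV}(a)$.

For the second bound, let $T=2t_\chi(0)$. Every probability density $g$ in the form domain satisfies
$$\|g\|^2\exp\big\{-2T\mathscr E^0(g)/\|g\|^2\big\}\le\|P^0_Tg\|^2\le5/4 .$$
The first inequality is Jensen's inequality for the spectral measure, and the second follows from convexity. Therefore $y(t)=\log(4\|g_t\|^2/5)$ satisfies
$$y'=-2\mathscr E^a(g_t)/\|g_t\|^2\le-y/T .$$
By (D.6), with $C_d\ge1$, we have $y\le1$ at time $\kappa+T\log(C_d(1+H))$. A further time $2\kappa$ brings the $\chi^2$-divergence below $1/4$. This proves (i).

For the lower bounds it suffices to take $d=2$. In higher dimensions, let $U$ ignore the extra coordinates. Projecting them out cannot increase the distance to equilibrium. When $a=0$, they are independent Brownian motions whose $\chi^2$-divergence at time $\theta$ is $o(1)$.

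**The factor $h$.** Let $n$ be large. The vertices are the words of length less than $n$ in the letters $\{1,2\}$, together with a vertex $o$. Write $vi$ for the word $v$ followed by the letter $i$, with $vi=o$ when $|v|=n-1$. Give the edge $\{v,vi\}$ conductance $4^{|v|}$ for $Q_i$. All other conductances are zero. The graph is a tree whose leaves are joined to $o$, so it is planar.

Call a word *heavy* if it is empty or its last two letters differ, and *light* otherwise. Give a heavy word mass $4^{|v|}$, a light word mass $4^{|v|}/n$, and $o$ mass $16^n$. Divide all masses and conductances by the total mass. Then $m_o\to1$, and the size is at most $\Lambda=17^n$. Theorem B.1 gives an objective with $H\le Cn$.

Under $Q_i$, the conducting edges form paths $v,vi,vii,\dots,o$ that meet only at $o$. Each path contains at most two heavy words. The mean hitting time of $o$ along a path is at most the sum, over its words, of the mass times the resistance to $o$. This is at most $\frac43(2+n\cdot\frac1n)=4$.

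Reversibility gives $e^{tQ_i}(o,o)\ge m_o$ for all $t$. With Markov's inequality, this yields $e^{40Q_i}(v,o)\ge0.9\,m_o$ for all $v$. So $Q_i$ has worst-case total variation distance at most $0.1+o(1)$ at time $40$. Corollary B.2(i) gives $t_{\rm TV}(0)\le41\theta$.

For $\bar Q$, define $\ell(v)=|v|+2\cdot\mathbf 1\{v\text{ is light}\}$ and $\ell(o)=n$. We check that $\bar Q\ell\le4$.

- At a light word, the jump to the parent decreases $\ell$. The jumps to the two children have equal rates and change $\ell$ by $+1$ and $-1$. At the last level they are replaced by a jump to $o$, which decreases $\ell$.
- At a heavy word, the total rate is at most $9/8$ and each increment is at most $3$.
- At $o$, the total rate and each increment are at most $1$.

Since $\ell\ge0$ and $\ell(\varnothing)=0$, we get $e^{t\bar Q}(\varnothing,o)\le4t/n$. At $t=n/8$, Corollary B.2(ii) gives a total variation distance of at least $3/4-o(1)$. Hence $t_{\rm TV}(a)\ge\theta n/8$. Taking $n=\lfloor h/C\rfloor$ proves the first lower bound.

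**The factor $\log h$.** Let $n$ be a large power of two. The vertices are $n,n+1,\dots,n^2-1$ and $o$. Call the powers of two *gates*. Define masses by $M_o=n^3$, $M_n=1$ and, for $k>n$,
$$M_k=\begin{cases}M_{k-1}/(4n^3),&k\text{ a gate},\\ M_{k-1}/4,&\text{otherwise}.\end{cases}$$
If $k$ is not a gate, the edge $\{k-1,k\}$ has conductance $kM_{k-1}/4$ for both generators. If $k=2^j>n$, it has this conductance for $Q_i$ with $i\equiv j\pmod2$, and zero for the other generator. Each gate $k$ is also joined to $o$, with conductance $kM_k$ for both generators. The graph is planar.

Along conducting edges, the rate from $k-1$ to $k$ is $k/4$. The rate from $k$ to $k-1$ is $n^3k$ at a gate and $k$ otherwise. A gate $k$ jumps to $o$ at rate $k$. After normalization, $m_o\to1$ and
$$m_k\ge4^{-k}n^{-3\log_2n}/(2n^3)\ge e^{-2k}.$$
So the size is at most $\Lambda=e^{2n^2}$, and Theorem B.1 gives an objective with $H\le Cn^2$.

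Under $Q_i$, deleting $o$ splits the conducting graph into intervals $I\subset[b,4b)$ whose least element $b$ is a gate. Set $f(k)=2^{k-b+1}$ on $I$ and $f(o)=1$. From each $k\in I$, a jump of rate at least $k$ halves $f$. The only jump that can increase $f$ doubles it and has rate at most $(k+1)/4$. Hence $Q_if\le-bf/5$ on $I$.

From any start in $I$, the probability of avoiding $o$ until time $40$ is therefore at most $2^{3b}e^{-8b}\le e^{-5b}$. Since $m_k\ge e^{-8b}$ on $I$, this part of the law has a density of $L^2(m)$ norm at most $e^{-b}$. The remaining part is a mixture of laws $e^{tQ_i}(o,\cdot)$, each with $\chi^2$-divergence at most $1/m_o-1$. So the worst-case $\chi^2$-divergence of $Q_i$ at time $40$ is $o(1)$. Corollary B.2(i) and independence give $t_\chi(0)\le41\theta$.

For $\bar Q$, let $\ell_0(k)$ be the sum of $1/l$ over the non-gates $l$ with $k<l<n^2$. Put $\ell_*=\ell_0(n)\in[\log n-1,\log n]$, and define
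$$\ell(k)=\ell_0(k)+\frac{2\ell_*}{n^3}\,\mathbf 1\{k\text{ is a gate and }k>n\},\qquad\ell(o)=\ell_* .$$
We check that $\bar Q\ell\le2$.

- At a gate $k>n$, the downward jump has rate $n^3k/2$ and contributes $-k\ell_*$. The jump to $o$ contributes at most $k\ell_*$, and the upward jump decreases $\ell$.
- At $k=n$, no jump increases $\ell$.
- At a non-gate, $\bar Q\ell\le1+4k\ell_*/n^3\le2$.
- At $o$, the total rate and each increment are at most $1$.

Since $\ell\ge0$ and $\ell(n^2-1)=0$, we get $e^{t\bar Q}(n^2-1,o)\le2t/\ell_*$. Corollary B.2(ii) gives $t_{\rm TV}(a)\ge\theta\ell_*/4$. Taking the largest power of two $n$ with $Cn^2\le h$ finishes the proof. ∎

### D.4 Proof of Theorem B.1

Write $X\lesssim Y$ if $X\le\Lambda^CY$, where $C$ depends only on the temperatures. We take $\theta=\Lambda^k$ and choose the constant $k$ last. The exponents hidden in $\lesssim$ do not depend on $k$.

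First add $\Lambda^{-10}$ to both conductances of every edge. This changes each $Q_i$ by at most $2\Lambda^{-8}$ in operator norm. It therefore changes the matrix semigroups in (B.2) and (B.3) by at most $4\Lambda^{-7}$. So it suffices to prove the estimates for the modified network with $\delta/2$ in place of $\delta$.

**Step 1: The objective.** Every planar graph has a visibility representation (Rosenstiehl and Tarjan, 1986; Tamassia and Tollis, 1986). The vertices are disjoint horizontal segments. Each edge is a vertical segment that joins the segments of its endpoints and meets no other horizontal segment. Only the order of the coordinates matters, so we place the representation in $[1/4,3/4]^2$ on a grid of mesh $\omega=1/(20\Lambda)$.

Let $\sigma=\omega^2/4$. Lengthen each horizontal segment by $\omega/4$ at both ends, and thicken it symmetrically to a rectangle $R_v$ of area $\sigma m_v$. These rooms have side lengths $\gtrsim1$ and are at least $\omega/2$ apart.

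Let $\ell_e$ be the length of the part of the edge $e$ between its two rooms. Define a width $w_e$ and a height $U_e$ by the two equations
$$\theta\tau_i\,w_e\,e^{-U_e/\tau_i}=\sigma\ell_e\,c^i_e,\qquad i=1,2.\tag{D.7}$$
Their ratio determines $U_e$, because $\tau_1\ne\tau_2$. We obtain $|U_e|\le C\log\Lambda$ and $\theta^{-1}\lesssim w_e\lesssim\theta^{-1}$.

Thicken that part of $e$ to a passage $S_e$ of width $w_e$, and call its two ends mouths. Let $N$ be the union of the closed rooms and passages. For large $k$, a passage touches only its two rooms, and pieces that do not touch are at distance $\gtrsim1$.

Let $\bar U=2\tau_2\log\theta$, which exceeds every $|U_e|$ for large $k$. Let $U^0$ equal $0$ on the rooms, $U_e$ in the passages, and $\bar U$ outside $N$. We smooth it by setting
$$U=\sum_eU_e\psi_e+\bar U(1-\psi).$$
Here $\psi_e$ and $\psi$ are smooth cutoffs with values in $[0,1]$, $\psi_e$ is supported in the interior of $S_e$, and $\psi=1$ on $N$. We choose them so that the set $\mathcal B=\{U\ne U^0\}$ has area $|\mathcal B|\le e^{-2\bar U/\tau_1}$.

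Then $U=0$ on the rooms, and $H(U)\le C\log\Lambda$ once $k$ is fixed. The density of $\nu_i$ is $\lesssim1$ everywhere and $\gtrsim1$ on $N$. Its minimum is $\rho_i=\sigma^{-1}e^{-\bar U/\tau_i}$, and
$$|\mathcal B|^{1/2}\le\rho_i\lesssim\theta^{-2},\qquad\nu_i(N^c\cup\mathcal B)\lesssim\theta^{-2},\qquad\nu_i\Big(\mathbb T^2\setminus\bigcup_vR_v\Big)\lesssim\theta^{-1}.\tag{D.8}$$

**Step 2: Proof of (B.1).** Norms with a subscript refer to area or arc length. The Poincaré inequality and the $L^4$ trace inequality on the unit square, transported by an affine map, give
$$\|g-\Pi g(v)\|^2_{L^2(R_v)}+\|g-\Pi g(v)\|^2_{L^4(\partial R_v)}\lesssim\int_{R_v}\|\nabla g\|^2dx\lesssim\frac{\mathcal D_i(g)}\theta.\tag{D.9}$$
Thus the contribution of the rooms to $\|g\|^2$ exceeds $\|\Pi g\|^2$ by $\lesssim\mathcal D_i(g)/\theta$.

In a passage, integrating vertically from one mouth and using (D.9) gives
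$$\int_{S_e}g^2dx\le2\int_{\rm mouth}g^2+2\int_{S_e}\|\nabla g\|^2dx\lesssim\frac{\|\Pi g\|^2+\mathcal D_i(g)}\theta .$$
Outside $N$, we use (D.8) and the Sobolev–Poincaré inequality on $\mathbb T^2$, with the mean taken over one room:
$$\int_{N^c}g^2d\nu_i\lesssim(\rho_i+|\mathcal B|^{1/2})\|g\|^2_{L^4(\mathbb T^2)}\lesssim\rho_i\Big(\|\Pi g\|^2+\int\|\nabla g\|^2dx\Big)\lesssim\frac{\|\Pi g\|^2+\mathcal D_i(g)}\theta .$$
Summing these bounds proves (B.1) for large $k$.

**Step 3: Comparison of the generators.** Let $\phi_v$ equal $1$ on $R_v$, equal $0$ on the other rooms, and interpolate linearly along the passages. Its Lipschitz constant on $N$ is $\lesssim1$. Extend it to a $[0,1]$-valued function on $\mathbb T^2$ with the same Lipschitz constant, and put $Jf=\sum_vf(v)\phi_v$. We claim that, with $(\mathcal D,Q)=(\mathcal D_i,Q_i)$,
$$|\langle Jf,g\rangle-\langle f,\Pi g\rangle|\lesssim\theta^{-1/4}\|f\|\|g\|,\tag{D.10}$$
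$$|\mathcal D(Jf,g)+\langle Qf,\Pi g\rangle|\lesssim\theta^{-1/4}\|f\|\big(\|g\|+\mathcal D(g)^{1/2}\big).\tag{D.11}$$

The difference in (D.10) is an integral outside the rooms, so (D.8) and the Cauchy–Schwarz inequality bound it.

For (D.11), note that $\nabla Jf=0$ in the rooms. Discard $N^c$ and replace $U$ by $U_e$ on each passage. By (D.8), this changes $\mathcal D_i(Jf,g)$ by $\lesssim\theta^{-1/2}\|f\|\mathcal D_i(g)^{1/2}$. By (D.7), what remains is exactly
$$\sum_{e=vv'}c^i_e\big(f(v')-f(v)\big)(g_{e,v'}-g_{e,v}),$$
where $g_{e,v}$ is the mean of $g$ over the mouth of $S_e$ at $R_v$. Hölder's inequality and (D.9) give
$$|g_{e,v}-\Pi g(v)|\le w_e^{-1/4}\|g-\Pi g(v)\|_{L^4(\partial R_v)}\lesssim\theta^{-1/4}\mathcal D_i(g)^{1/2}.$$
Replacing the means over mouths by the means over rooms turns the sum into $-\langle Q_if,\Pi g\rangle$. This proves (D.11).

**Step 4: Two replicas.** For $f$ on $V\times V$, put $Jf=\sum f(v,v')\,\phi_v\otimes\phi_{v'}$. Let $\mathcal D^a$ be $\theta$ times the form (2.1), with $\nu$ in place of $\pi$. Estimate (D.10) holds as before. We also have
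$$\mathcal D^0(\phi_v\otimes\phi_{v'},g)=\mathcal D_1\Big(\phi_v,\int\phi_{v'}(x_2)\,g\,d\nu_2(x_2)\Big)+\mathcal D_2\Big(\phi_{v'},\int\phi_v(x_1)\,g\,d\nu_1(x_1)\Big).$$
In each term, apply (D.11) in the differentiated variable and (D.10) in the other. This proves (D.11) for $\mathcal D^0$ and $Q_1\otimes I+I\otimes Q_2$.

Now let $f$ be symmetric. Then $Jf$ is symmetric, so $\mathcal D^a(Jf,g)=\mathcal D^0(Jf,g)$. Since $s=1$ on products of rooms, Jensen's inequality gives
$$\|\Pi g-(\Pi g)^\top\|^2\le\frac{2\mathcal D^a(g)}{a\theta}.$$
The function
$$(Q_1\otimes I+I\otimes Q_2)f-(\bar Q\otimes I+I\otimes\bar Q)f$$
is antisymmetric and has norm $\lesssim\|f\|$. For $a\ge1$, its inner product with $\Pi g$ is therefore $\lesssim\theta^{-1/2}\|f\|\mathcal D^a(g)^{1/2}$ in absolute value. Hence (D.11) holds for symmetric $f$ with $(\mathcal D,Q)=(\mathcal D^a,\ \bar Q\otimes I+I\otimes\bar Q)$, uniformly in $a\ge1$.

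**Step 5: Comparison of the semigroups.** In either setting, let $g_u$ be the evolution of $g$ at time $\theta u$, and let $f_u=e^{uQ}f$. For two replicas, $f_u$ stays symmetric. By (D.10) and (D.11),
$$\Big|\frac d{du}\langle Jf_{t-u},g_u\rangle\Big|=\big|\langle JQf_{t-u},g_u\rangle+\mathcal D(Jf_{t-u},g_u)\big|\lesssim\theta^{-1/4}\|f\|\big(\|g\|+\mathcal D(g_u)^{1/2}\big).$$
Integrate over $[0,t]$, using $t\le\Lambda$ and $\int_0^\infty\mathcal D(g_u)\,du\le\|g\|^2/2$. Applying (D.10) at both endpoints gives
$$|\langle f,\Pi g_t\rangle-\langle e^{tQ}f,\Pi g\rangle|\lesssim\theta^{-1/4}\|f\|\|g\|.$$
For large $k$, this proves (B.2) and (B.3). ∎

### D.5 Proof of Corollary B.2

Taking $g=1$ in (B.1) gives $1\le\nu_i(\mathbb T^2)\le1+\delta$.

For (i), start the diffusion at any point, and let $g_t$ be its density with respect to $\nu_i$ at time $\theta t$. Lemma A.1 gives $\|g_{1/2}\|^2\le\Lambda^C$. Every probability density satisfies $\|\Pi g\|^2\le\Lambda$, so (B.1) yields
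$$\frac d{dt}\|g_t\|^2\le-\frac2\delta\big(\|g_t\|^2-2\Lambda\big).$$
Hence $\|g_1\|^2\le2\Lambda+\Lambda^Ce^{-1/\delta}\le3\Lambda$.

At time $\theta$, the particle is therefore outside the rooms with probability at most $(3\Lambda\delta)^{1/2}$. Let $p$ be the law of its room, given that it is in a room. Then $\|\Pi g_1-p/m\|\le(3\Lambda\delta)^{1/2}\Lambda^{1/2}=o(1)$. By (B.2),
$$\|\Pi g_{1+t}-e^{tQ_i}(p/m)\|=o(1).$$

For $t\ge1$, the spectral theorem gives $\mathcal D_i(g_{1+t})\le\|g_1\|^2$. Consider the step function with values $\Pi g_{1+t}$ on the rooms and zero elsewhere. By (B.1), its squared distance from $g_{1+t}$ is
$$\|g_{1+t}\|^2-\|\Pi g_{1+t}\|^2\le4\Lambda\delta .$$
So $g_{1+t}$ is within $o(1)$, in $L^2(\nu_i)$, of the step function given by the density of the chain started from $p$. Likewise, $d\pi_i/d\nu_i$ is within $o(1)$ of the indicator of the rooms. The triangle inequality proves (i).

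For (ii), apply (B.3) with $g=m_v^{-2}\mathbf 1_{R_v\times R_v}$ and $f=\mathbf 1_{\{(o,o)\}}$. Here $\|g\|\le\Lambda$ and $\|f\|\le1$. From the initial law $g\nu$ we obtain
$$\mathbb P(Z_{\theta t}\in R_o\times R_o)=\big(e^{t\bar Q}(v,o)\big)^2+o(1),$$
whereas $\pi(R_o\times R_o)=m_o^2-o(1)$. Convexity of total variation finishes the proof. ∎

### D.6 Proof of Lemma A.1

Let $d'\in\{d,2d\}$ be the dimension of the process, and let $\mathscr E$ be its Dirichlet form. Partition the torus into cubes of side $1/k$. The Poincaré inequality on each cube gives
$$\int g^2dx\le k^{-2}\int\|\nabla g\|^2dx+k^{d'}\Big(\int|g|\,dx\Big)^2 .$$
The maximum and minimum of the invariant density have ratio at most $e^{2H}$. Hence every probability density $g$ with respect to the invariant distribution satisfies
$$\|g\|^2\le\mathscr E(g)/r_k+K_k,\qquad r_k=\tau_1k^2e^{-2H},\qquad K_k=e^{4H}k^{d'}.$$

While $\|g_t\|^2\ge2K_k$, this quantity therefore decays at rate at least $r_k$. It passes from $2K_{2k}$ to $2K_k$ within time $d'\log2/r_k$. Summing over $k,2k,4k,\dots$ shows that $\|g_t\|^2\le2K_k$ for $t\ge d'/r_k$, for every square integrable initial density.

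The same bound holds from a point, by approximation, the Feller property and weak lower semicontinuity of the norm. Taking $k=\lceil(d'e^{2H}/(\tau_1t))^{1/2}\rceil$ proves the lemma. ∎
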